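# Borrowing without Envy: The Limits of Sharing Data under Preference Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

When groups are small, one would like to improve each group's classifier with data from the others. We determine how far this is compatible with *envy-freeness*, the requirement that each group prefer its own classifier. We study many groups whose differences are comparable to their sampling error, under 0-1 loss and with no restriction on the training procedure. Asymptotically, every envy-free procedure is weakly dominated by a single rule applied to each group's own data, even if the procedure was tailored to the true parameters. One can improve on decoupled training without harming a group if and only if a Dirichlet eigenvalue of the region occupied by the groups exceeds 1. For a single cutoff, the groups must span fewer than $\pi$ standard errors. For Gaussian populations, we find the optimal envy-free risk up to a dimension-free additive term, and give a counterpart of the James–Stein estimator that attains it.

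## 1. Introduction

Clinical models often use attributes such as age, sex and ethnicity to adjust their predictions. Ustun, Liu & Parkes (2019) argue that this is justified when each group prefers its classifier to a pooled one (*rationality*) and to those of the other groups (*envy-freeness*). They obtain these guarantees with *decoupled* classifiers, each trained on the data of one group, provided that the groups are large and their preferences are well separated.

Intersectional groups are usually small, numerous and similar to one another. The standard remedy is to borrow strength, through transfer learning, hierarchical models, smoothing, or merging groups in a tree. Figure 1 shows that this can create envy. It does not show whether a better method could keep the gain and avoid the envy.

| | Decoupled | | | Shrunk | | |
|---|---|---|---|---|---|---|
| Model of group | A | B | C | A | B | C |
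| Group A ($u=0$) | **1** | 2 | 5 | **0.25** | 0.5 | 1.25 |
| Group B ($u=1$) | 2 | **1** | 2 | 1.25 | **0.5** | 0.25 |
| Group C ($u=2$) | 5 | 2 | **1** | 4.25 | 2.5 | **1.25** |

*Figure 1.* Each group has an optimal cutoff $u$ and an estimate $X\sim N(u,1)$. Entries are mean squared errors. Replacing $X$ by $X/2$ lowers the average error by a third, but B now prefers the model of C.

In this paper, we answer this question for all training procedures at once, in the limit of many similar groups. Our contributions are as follows.

- We prove that envy-freeness forces decoupling. Data from other groups, and prior knowledge of which groups are alike, can help only in choosing one rule common to all groups (Theorem 2).
- We characterize when such a rule can improve on ordinary decoupling without harming any group. We also show that adding rationality rules out any gain over the pooled classifier (Theorem 4).
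- We compute the price of envy-freeness for Gaussian populations. If the variance between groups is $s$ times the sampling variance, shrinkage saves a fraction $1/(1+s)$ of the excess risk. Envy-free procedures save at most about $2e^{-(s+3)/2}$ for large $s$ (Theorem 5).

**Related Work** Preference-based fairness for classifiers was introduced by Zafar et al. (2017). Dwork et al. (2018) combine decoupling with transfer learning, without preference guarantees. Ustun et al. (2019) and Suriyakumar et al. (2023) give sufficient conditions for the guarantees to generalize. These need preference gaps of order at least $n^{-1/2}$, whereas our gaps are of order $1/n$. Balcan et al. (2019) study the generalization of envy-freeness between individuals, and Monteiro Paes et al. (2022) prove limits on testing whether every group benefits.

The closest work is by Eliaz & Spiegler (2019; 2022), whose incentive-compatible estimators are envy-free in expectation. They show that penalized regression can fail this requirement, and observe that least squares fails it when sample sizes differ. They analyze given estimators, and raise the choice of an estimator under this constraint as a challenge. We optimize over all procedures.

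Efron & Morris (1972) study the harm that the estimator of James & Stein (1961) does to individual coordinates. Low (1995) and Derumigny & Schmidt-Hieber (2023) bound the variance of estimators whose bias is assumed small. We assume nothing about bias.

Several of our tools are borrowed. Convex potentials (Rochet, 1987) and money burning (Hartline & Roughgarden, 2008) come from mechanism design, as does the observation that few of many independent agents can be influential (Al-Najjar & Smorodinsky, 2000). Reading the Cramér–Rao bound as a differential inequality goes back to Hodges & Lehmann (1951). Brown (1971) relates unconstrained admissibility to an elliptic boundary value problem.

## 2. Problem Statement

Let $P_\theta$, $\theta\in\mathbb R^d$, be distributions on examples $(\boldsymbol x,y)$ with $y\in\{\pm1\}$. A classifier $h$ is any measurable function of $\boldsymbol x$. Its risk is $R_\theta(h)=P_\theta(y\ne h(\boldsymbol x))$. Its excess risk is $L_h(\theta)=R_\theta(h)-R_\theta(h^*_\theta)$, where $h_\theta^*$ is the Bayes classifier.

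**Assumption 1** *On a ball around $0$:*

1. *The family is differentiable in quadratic mean at $0$, with score $S$ and nonsingular Fisher information $\Sigma^{-1}$. Its members are mutually absolutely continuous, and $\mathbb E_\theta(dP_{\theta'}/dP_\theta)^3\le1+C|\theta-\theta'|^2$.*
2. *The first three derivatives of $L_h$ are continuous and bounded uniformly in $h$.*
3. *$\nabla^2L_h(0)\to2I$ as $L_h(0)\to0$.*

Any positive definite limit in (3) becomes $2I$ after a linear change of parameters. Section 5 verifies the assumption for a logistic model. We write $T=\operatorname{tr}\Sigma$ and $\Delta_\Sigma f=\operatorname{tr}(\Sigma\nabla^2f)$.

**Many Similar Groups** For each $n$ there is a finite set of groups. Group $z$ supplies $n_z$ examples from $P_{\theta_z}$, and all examples are independent. We call $u_z=\sqrt n\,\theta_z$ the *location* of the group. The groups *fill* an open convex set $\Omega$ if, for all large $n$, each fixed nonempty open subset of $\Omega$ contains the location of a group with $n_z=n$. Other groups may have any size and location.

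A *procedure* maps all the data to classifiers $h_z$. It may be randomized, and it may depend on $n$ and on the identities of the groups in any way. The scaled risk of group $z$ is $r_z=n\,\mathbb E L_{h_z}(\theta_z)$. A continuous function $\rho$ on $\Omega$ is a *risk profile* if, along some subsequence, $r_z-\rho(u_z)\to0$ uniformly over groups in bounded subsets of $\Omega$.

**Preference Guarantees** A procedure is *envy-free* if, for every bounded set $K$,

$$\limsup_{n\to\infty}\ \sup\ n\,\mathbb E\big[R_{\theta_z}(h_z)-R_{\theta_z}(h_{z'})\big]\le0.$$

The supremum is over all values of the groups' parameters and all pairs with $u_z,u_{z'}\in K$.

This is a weak requirement. It holds if the guarantee of Ustun et al. (2019) fails with probability $o(1/n)$, uniformly in the parameters. A tolerance of $O(1/n)$ would say nothing in our regime, since envy never exceeds excess risk.

**Benchmarks** For a group of size $n$, let $X_z=\Sigma\,n^{-1/2}\sum S(\boldsymbol x,y)$, summed over its examples. This is the linear approximation to its rescaled maximum likelihood estimate. We use local asymptotic normality (van der Vaart, 1998, Theorem 7.2 and Example 6.7). If $u_z\to u$, then $X_z$ converges in law to $N(u,\Sigma)$, and the likelihood ratio of location $v$ against $u_z$ is

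$$\Lambda_z^v=\varphi_\Sigma(X_z-v)/\varphi_\Sigma(X_z-u)+o_P(1).\tag{1}$$

Here $\varphi_\Sigma$ is the $N(0,\Sigma)$ density. We write $\mathbb E_u$ for expectation under $X\sim N(u,\Sigma)$.

*Decoupled training* assigns the plug-in classifier for $X_z/\sqrt n$ and has profile $\rho\equiv T$ (Section 4.1). We call $g=T-\rho$ the *gain* of a profile. A *pooled classifier* has negligible variance at this scale, so we take its profile to be $|u-u_0|^2$ for some $u_0\in\Omega$. A profile is *rational* if $\rho(u)\le|u-u_0|^2$ on $\Omega$.

## 3. Preference Guarantees

Throughout this section, the groups fill $\Omega$ and the procedure is envy-free. Our first result describes every such procedure (see Appendix A for a proof).

**Theorem 2** *If some group has bounded location and bounded scaled risk along a subsequence, then a further subsequence has a risk profile. Every risk profile $\rho$ is smooth, and $|u|^2-\rho(u)$ is convex. Moreover, there is a single rule $\delta:\mathbb R^d\to\mathbb R^d$ such that, for all $u\in\Omega$,*

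$$\rho(u)\ge\mathbb E_u|\delta(X)-u|^2\qquad\text{and}\qquad\mathbb E_u\,\delta(X)-u=-\tfrac12\nabla\rho(u).\tag{2}$$

Theorem 2 has three consequences.

- *Structure across groups cannot be exploited.* The bound holds at every instance, and uses envy-freeness only there and at instances that differ in one group. It applies even to a procedure that starts from a correct guess of every parameter.
- *Large groups are leveled down.* Risk depends only on location. A group with unlimited data does no better than a similar group with $n$ examples.
- *Bias is tied to the slope of the risk.* This limits shrinkage, as the next result shows.

**Corollary 3** *The gain satisfies*

$$g+\Delta_\Sigma g\le-\tfrac14|\nabla g|^2-\tfrac14\operatorname{tr}(\nabla^2g\,\Sigma\,\nabla^2g).\tag{3}$$

*If $d=1$ and $\Sigma=\sigma^2$, then $g(u)+g(u+\pi\sigma)\le0$ whenever both points lie in $\Omega$.*

In one dimension, whatever a group gains is therefore lost by the group $\pi$ standard errors away. For the general case, define the principal Dirichlet eigenvalue

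$$\lambda(\Omega)=\inf_{0\ne\phi\in C_c^\infty(\Omega)}\frac{\int\nabla\phi^\top\Sigma\nabla\phi}{\int\phi^2}.$$

For an interval of length $\ell$, it equals $(\pi\sigma/\ell)^2$.

**Theorem 4** *Let $\Omega$ be bounded.*

1. *Every rational profile equals the pooled profile.*
2. *If $\lambda(\Omega)\le1$, every profile with $g\ge0$ has $g\equiv0$. Helping any group relative to decoupled training harms another.*
3. *If $\lambda(\Omega)>1$ and all groups have size $n$, some envy-free procedure has $\inf_\Omega g>0$.*

The threshold is due entirely to envy-freeness. Without it, the rule $(1-\epsilon)X$ helps every group in any bounded $\Omega$ when $\epsilon$ is small. We prove Corollary 3 and Theorem 4 in Appendix B.

One might accept harm to some groups in return for a lower average risk. To describe what this achieves, set $c(a)=0$ for $a\le1$. For $a>1$, let $c(a)\in(0,1)$ be the solution of

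$$a=\frac{-2\ln(1-c)-2c}{c^2}=\sum_{j\ge0}\frac{2c^j}{j+2}.\tag{4}$$

Define $\mathcal E(s)=c^2+s(1-c)^2$, where $c=c(1+s)$.

**Theorem 5** *Let $\Omega=\mathbb R^d$ and $\nu_s=N(0,s\Sigma)$. Every risk profile satisfies*

$$\int\rho\,d\nu_s\ge T\,\mathcal E(s)\qquad\text{for all }s>0.$$

*If all groups have size $n$, a single envy-free procedure satisfies $\int\rho\,d\nu_s\le T\,\mathcal E(s)+6\|\Sigma\|$ for all $s>0$.*

Here $\|\Sigma\|$ is the operator norm. When $\Sigma$ is a multiple of the identity, the bounds differ by $6T/d$, so $\mathcal E$ is the best lower bound valid in all dimensions. We prove the lower bound in Appendix C and the upper bound in Section 4.3.

## 4. Training Decoupled Classifiers

We now construct the procedures in Theorems 4 and 5. Both add a little noise to the fitted parameter. Noise costs every group the same amount, so it acts as a price on a model that others would otherwise envy.

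### 4.1. Rules from Convex Potentials

Let $\Psi$ be convex, with Lipschitz gradient, and twice continuously differentiable outside a closed null set. Suppose that outside this set

$$b(x):=2\big(\langle x,\nabla\Psi\rangle-\Psi-\Delta_\Sigma\Psi\big)-|\nabla\Psi|^2\ge0.$$

Put $b=0$ on the null set.

**Algorithm 1** For each group $z$:

1. Compute $X_z$ and draw a uniformly random unit vector $\xi_z$.
2. Set $W_z=\nabla\Psi(X_z)+\sqrt{b(X_z)}\,\xi_z$.
3. Project $W_z$ onto the ball of radius $B_n$ and output $h^*_{W_z/\sqrt n}$.

**Lemma 6** *If all groups have size $n$ and $B_n\to\infty$ slowly enough, Algorithm 1 is envy-free and has profile $|u|^2-2\,\mathbb E_u\Psi(X)$.*

**Proof** First take $X$ Gaussian and omit the projection. The function $\bar\Psi(u)=\mathbb E_u\Psi(X)$ is convex, and $\mathbb E_uW=\nabla\bar\Psi(u)$. Gaussian integration by parts gives $\mathbb E_u|W|^2=2\langle u,\nabla\bar\Psi(u)\rangle-2\bar\Psi(u)$. Hence

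$$\mathbb E_u|W-v|^2=|v|^2-2\big[\bar\Psi(u)+\langle\nabla\bar\Psi(u),v-u\rangle\big]\ge|v|^2-2\bar\Psi(v),$$

with equality at $u=v$.

It remains to pass to classifiers. The function $L_{h_\theta^*}$ attains its minimum, zero, at $\theta$. Assumption 1 then gives $nL_{h^*_{w/\sqrt n}}(v/\sqrt n)\to|w-v|^2$, uniformly for bounded $v,w$. For a fixed projection radius, convergence in law of $X_z$ shows that the scaled risks converge to their Gaussian values, uniformly for bounded $u,v$. Since $|W|\le C(1+|X|)$, the effect of the projection on those values vanishes locally uniformly as the radius grows. A diagonal choice of $B_n$ completes the proof. ∎

Decoupled training is the case $\Psi=|x|^2/2-T$, for which $b=0$.

### 4.2. Wave Rules

A *wave* is a finite linear combination $\psi$ of functions $\cos\langle\omega,x\rangle$ and $\sin\langle\omega,x\rangle$ with $\omega^\top\Sigma\omega=1$. It satisfies $\psi+\Delta_\Sigma\psi=0$ and $\mathbb E_u\psi(X)=e^{-1/2}\psi(u)$. Let $A=\sup|\nabla\psi|^2$ and

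$$\Psi=|x|^2/2+\epsilon\psi-T-\epsilon^2A/2.$$

This is convex for small $\epsilon$, and $b=\epsilon^2(A-|\nabla\psi|^2)\ge0$. By Lemma 6, the gain is

$$g(u)=2\epsilon e^{-1/2}\psi(u)-\epsilon^2A.\tag{5}$$

### 4.3. Envy-Free Shrinkage

Differentiating $ac^2=-2\ln(1-c)-2c$ gives $c(1-c)=2c'\,(1-a(1-c))$. It follows that

$$\int_0^ac=2(a-1)c-ac^2,\qquad\text{and so}\qquad\mathcal E(s)=s-\int_0^{1+s}c.\tag{6}$$

The coefficients of $c^j$ in $a$ and in $da/dc$ have ratio $\frac{j+3}{(j+1)(j+2)}\le\frac32$, by (4). Thus $0\le ac'(a)\le\frac32$.

Put $a=|x|^2/T$ and $\Psi(x)=\frac T2\int_0^ac-3\|\Sigma\|$. This function is convex, and its gradient $c(a)x$ is Lipschitz. By (6),

$$b(x)=6\|\Sigma\|-4c'(a)\,x^\top\Sigma x/T\ge0.$$

Lemma 6 and Jensen's inequality give $\rho(u)\le T\mathcal E(|u|^2/T)+6\|\Sigma\|$. Since $\mathcal E$ is concave, this proves the upper bound in Theorem 5.

The rule multiplies $X$ by $c(a)$, where the James–Stein rule uses about $(1-1/a)_+$. It shrinks less, and its shrinkage decays exponentially in $a$.

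## 5. Example

Let $\boldsymbol x\sim N(0,I_d)$ and $\tilde{\boldsymbol x}=(1,x_1,\dots,x_{d-1})$. Let $y$ have log-odds $t=x_d+\langle\theta,\tilde{\boldsymbol x}\rangle$. The optimal classifiers are linear, and for $d=1$ they are group-specific cutoffs.

Assumption 1(1) holds because the likelihood is smooth and the likelihood ratios lie within a factor $e^{|\theta-\theta'||\tilde{\boldsymbol x}|}$ of 1. For (2), the derivatives of $R_\theta(h)$ are bounded by moments of $\tilde{\boldsymbol x}$, and substituting $t$ for $x_d$ shows that the Bayes risk is smooth.

For (3), note that $L_h(0)=\mathbb E\big[|\tanh(x_d/2)|\mathbf 1_{h\ne h_0^*}\big]$. If this tends to zero, so does $\mathbb E\big[|\tilde{\boldsymbol x}|^2\mathbf 1_{h\ne h_0^*}\big]$, which bounds $\|\nabla^2L_h(0)-\nabla^2L_{h_0^*}(0)\|$ up to a constant. Finally, $L_{h_0^*}(\theta)\sim|\theta|^2/(4\sqrt{2\pi})$. After rescaling, $\Sigma$ is a multiple of the identity.

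Table 1 evaluates Theorem 5, which applies to this model.

| Variance ratio $s$ | 1 | 4 | 9 | 16 |
|---|---|---|---|---|
| Linear shrinkage, $1/(1+s)$ | 50% | 20% | 10% | 5.9% |
| Envy-free limit, $1-\mathcal E(s)$ | 43% | 6.8% | 0.50% | 0.015% |

*Table 1.* Share of the decoupled excess risk that can be saved on average. The second row is an upper bound for every $d$ and is attained as $d\to\infty$.

## 6. Discussion

Decoupling was proposed as a simple way to obtain preference guarantees. With many similar groups, envy-freeness forces it. Once $\lambda(\Omega)\le1$, each natural meaning of "do no harm" also leaves only one outcome. If no group may do worse than under pooling, all get the pooled risk. If no group may do worse than under decoupling with $n$ examples, all get exactly that risk, including groups with far more data.

Our results are asymptotic and give no rate in the number of groups. Filling a $d$-dimensional region takes exponentially many groups, although the results for $d=1$ apply whenever some of the groups fill a one-parameter subfamily. We say nothing about groups that form a few well-separated clusters, where merging may be both useful and envy-free. The exact optimum in Theorem 5 for small $d$ remains open.

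## A. Proof of Theorem 2

We first summarize an arbitrary classifier by the vector $w(h)=-\frac{\sqrt n}2\nabla L_h(0)$.

**Lemma 7** *There is a bounded function $\eta\ge0$, with $\eta(t)\to0$ as $t\to0$, such that uniformly in $h$ and in bounded $v$,*

$$nL_h(v/\sqrt n)-nL_h(0)=|v|^2-2\langle v,w(h)\rangle+O\big(\eta(L_h(0))+n^{-1/2}\big),\tag{7}$$

$$|w(h)|^2\le\big(1+\eta(L_h(0))\big)\,nL_h(0).\tag{8}$$

**Proof** Equation (7) is Taylor's theorem. For (8), let $p=\nabla L_h(0)$. For a large constant $B$, we have $0\le L_h(-p/B)\le L_h(0)-|p|^2/(2B)$, so $|p|^2\le2BL_h(0)$. As $L_h(0)\to0$ we therefore have $p\to0$, and $0\le L_h(-p/2)=L_h(0)-(1+o(1))|p|^2/4$. ∎

Write $w_z=w(h_z)$, $m_z=\mathbb Ew_z$ and $F_z(v)=n\,\mathbb EL_{h_z}(v/\sqrt n)$. All estimates below are uniform over bounded locations.

**Step 1: Risk depends only on location.** By (7) and (8), if $F_z$ is bounded at one bounded point, then it is bounded on bounded sets and $\mathbb E|w_z|^2$ is bounded. By hypothesis this holds for some group $z_0$. Envy-freeness gives $r_z\le F_{z_0}(u_z)+o(1)$, so it holds for every group with bounded location. In particular, $L_{h_z}(0)\to0$ in probability.

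Put $U_z=(|u_z|^2-r_z)/2$. Taking expectations in (7) gives

$$F_z(v)=|v|^2-2\big[U_z+\langle m_z,v-u_z\rangle\big]+o(1).\tag{9}$$

Envy-freeness therefore reads

$$U_{z'}\ge U_z+\langle m_z,u_{z'}-u_z\rangle-o(1).\tag{10}$$

It follows that $|U_z-U_{z'}|\le C|u_z-u_{z'}|+o(1)$. A diagonal argument over a countable dense subset of $\Omega$ yields a subsequence with a profile.

Now fix any profile $\rho$, work along its subsequence, and let $U=(|u|^2-\rho)/2$. By (10), every limit point of $m_z$ as $u_z\to u$ is a subgradient of $U$ at $u$. So $U$ is convex. Let $D$ be its set of differentiability points and $M=\nabla U$. The set $D$ has full measure in $\Omega$, the map $M$ is continuous on $D$, and $m_z\to M(t)$ whenever $u_z\to t\in D$.

**Step 2: Moving one group.** Let $D_0\subset D$ be countable and dense. For each $t\in D_0$, choose a sequence of groups $j(t)$ whose locations tend to $t$. Fix $u\in\Omega$. Because the groups fill $\Omega$, there are sets $A_n$ of groups of size $n$, with $|A_n|\to\infty$, whose locations tend uniformly to $u$.

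For $i\in A_n$ and $v\in D_0$, let $\mathbb E^{i,v}$ denote expectation when group $i$ alone is moved to $v$. Thus $\mathbb E^{i,v}Y=\mathbb E[Y\Lambda_i^v]$. For fixed $v$, the variables $\Lambda_i^v$ are independent with mean one, and Assumption 1 bounds their third moments. Bessel's inequality gives

$$\sum_{i\in A_n}\big|\mathbb E^{i,v}w_{j(t)}-m_{j(t)}\big|^2=\sum_{i\in A_n}\big|\mathbb E[w_{j(t)}(\Lambda_i^v-1)]\big|^2\le C_{t,v}.$$

Sum this over a finite set of pairs $(t,v)$ that increases slowly enough to $D_0^2$. We can then choose $i=i_n\in A_n$, eventually different from each $j(t)$, such that

$$\mathbb E^{i,v}w_{j(t)}\to M(t)\qquad\text{for all }t,v\in D_0.$$

At the moved instance, add the two envy-freeness inequalities between $i$ and $j(t)$, and apply (7). The terms $nL_h(0)$ cancel. By Cauchy–Schwarz, the error terms still vanish in expectation and $\mathbb E^{i,v}w_i$ is bounded. Every limit point $m$ of $\mathbb E^{i,v}w_i$ therefore satisfies

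$$\langle m-M(t),\,v-t\rangle\ge0\qquad\text{for all }t\in D_0.$$

Letting $t\to v$ from every direction gives $m=M(v)$. Hence

$$\mathbb E[w_i\Lambda_i^v]\to M(v)\qquad\text{for all }v\in D_0.\tag{11}$$

**Step 3: The limiting rule.** Along a further subsequence, $(w_i,X_i)$ converges in law to a pair $(W,X)$ with $X\sim N(u,\Sigma)$ and $\mathbb E|W|^2<\infty$. Define $\delta(X)=\mathbb E[W\mid X]$.

By Hölder's inequality, $w_i\Lambda_i^v$ is bounded in $L^{6/5}$ and so is uniformly integrable. Then (1) and (11) give $\mathbb E_v\delta(X)=M(v)$ on $D_0$, and by continuity on $D$. The left side is smooth in $v$. Thus $U$ is smooth and the identity holds throughout $\Omega$. This is the second statement in (2). By completeness of the Gaussian location family, it determines $\delta$ almost everywhere, so $\delta$ does not depend on $u$.

Finally, $m_i\to\mathbb EW$. By (8), Fatou's lemma and (9),

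$$\mathbb E|W|^2\le\liminf F_i(0)=\rho(u)-|u|^2+2\langle u,\mathbb EW\rangle.$$

Therefore $\rho(u)\ge\mathbb E|W-u|^2\ge\mathbb E_u|\delta(X)-u|^2$. ∎

## B. Proofs of Corollary 3 and Theorem 4

**Proof of Corollary 3** Let $M(u)=\mathbb E_u\delta(X)$. Differentiating the Gaussian density gives $\mathbb E_u[\delta(X)(X-u)^\top]=\nabla M\,\Sigma$. Expanding $\mathbb E_u|\delta-M-\nabla M(X-u)|^2\ge0$ and using (2), we obtain

$$\rho\ge|M-u|^2+\operatorname{tr}(\nabla M\,\Sigma\,\nabla M^\top).\tag{12}$$

Substituting $\rho=T-g$ and $M=u+\nabla g/2$ gives (3). For $d=1$, integration by parts gives

$$\sigma\big(g(u)+g(u+\pi\sigma)\big)=\int_u^{u+\pi\sigma}\sin\Big(\frac{t-u}\sigma\Big)\,(g+\sigma^2g'')(t)\,dt\le0.\qquad∎$$

**Proof of Theorem 4**

*Part 1.* Rationality gives $\rho(u_0)=0$, so $\delta=u_0$ almost everywhere by (2). Then $\nabla\rho=2(u-u_0)$, and $\rho=|u-u_0|^2$.

*Part 2.* Suppose that $g\ge0$ and $g\not\equiv0$. By (3), $\Delta_\Sigma g\le0$, so $g>0$ by the strong maximum principle. For $\phi\in C_c^\infty(\Omega)$, inequality (3) and integration by parts give

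$$\int\phi^2\Big(1+\frac{|\nabla g|^2}{4g}\Big)\le-\int\frac{\phi^2}g\Delta_\Sigma g=\int\Big(\frac{2\phi}g\nabla\phi^\top\Sigma\nabla g-\frac{\phi^2}{g^2}\nabla g^\top\Sigma\nabla g\Big)\le\int\nabla\phi^\top\Sigma\nabla\phi.$$

Let $\phi$ tend in $H_0^1$ to the normalized principal eigenfunction $\phi_1$, which is positive in $\Omega$. Fatou's lemma gives

$$1+\int\phi_1^2\frac{|\nabla g|^2}{4g}\le\lambda(\Omega)\le1.$$

So $g$ is constant, and (3) gives $g\le0$. This is a contradiction.

*Part 3.* By (5), it suffices to find a wave that is positive on $\overline\Omega$. We use the duality argument behind Malgrange's approximation theorem. After a linear change of variables, we may assume $\Sigma=I$.

Dilate $\Omega$ slightly to an open set $\Omega'\supset\overline\Omega$ with $\lambda(\Omega')>1$. The Dirichlet Green operator $G$ of $-\Delta$ on $\Omega'$ preserves positivity and has $L^2$ norm less than one. Hence $f=\sum_{j\ge0}G^j\mathbf 1$ satisfies $f\ge1$ and $f+\Delta f=0$ in $\Omega'$. It is smooth by elliptic regularity.

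Suppose that no wave is positive on $\overline\Omega$. By the Hahn–Banach theorem, some probability measure $\mu$ on $\overline\Omega$ annihilates all waves. Its Fourier transform $\hat\mu$ is entire and vanishes on the real unit sphere. It then vanishes on the complex quadric $\sum_j\zeta_j^2=1$. For $d=1$ the two sets coincide. For $d\ge2$, the quadric is a connected complex manifold, and the real sphere is a totally real submanifold of full dimension. The polynomial $1-\sum_j\zeta_j^2$ has nonzero gradient on the quadric, so $\hat\mu(\zeta)/(1-\sum_j\zeta_j^2)$ is entire.

We now apply Hörmander (1990, Theorem 7.3.2). If $\mu$ has compact support, $P$ is a polynomial and $\hat\mu/P$ is entire, then $\mu=P(D)Q$ for a distribution $Q$ supported in the convex hull of the support of $\mu$. Here this gives $\mu=Q+\Delta Q$, with $Q$ supported in $\overline\Omega$. Then

$$1\le\int f\,d\mu=\langle Q,\,f+\Delta f\rangle=0,$$

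which is a contradiction. ∎

## C. Proof of the Lower Bound in Theorem 5

Since $|u|^2-\rho$ is convex and $\rho\ge0$, the profile has at most quadratic growth. By (12), its first two derivatives have polynomial growth. This justifies the Gaussian calculus below.

Let $u\sim\nu_s$, $y(s)=\mathbb Eg(u)/T$ and $H=\mathbb E\nabla^2g(u)$. The heat equation gives $2Ty'=\operatorname{tr}(\Sigma H)$. We use three bounds:

- Integration by parts gives $\mathbb E[\nabla g(u)u^\top]=sH\Sigma$. Expanding $\mathbb E|\nabla g-Hu|^2\ge0$ then gives $\mathbb E|\nabla g|^2\ge s\operatorname{tr}(H\Sigma H)$.
- By Jensen's inequality, $\mathbb E\operatorname{tr}(\nabla^2g\,\Sigma\,\nabla^2g)\ge\operatorname{tr}(H\Sigma H)$.
- By Cauchy–Schwarz, $\operatorname{tr}(H\Sigma H)\ge(\operatorname{tr}\Sigma H)^2/T=4T(y')^2$.

Averaging (3) over $\nu_s$ therefore yields

$$y+2y'+(1+s)(y')^2\le0,\qquad y(0)\le1.\tag{13}$$

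Let $y_*=1-\mathcal E$ and $c=c(1+s)$. By (6), $y_*'=-(1-c)$. Substitution shows that $y_*$ satisfies both parts of (13) with equality. Put $e=y-y_*$. Since $(y')^2\ge(y_*')^2+2y_*'e'$, subtraction gives

$$e+2\big(1-(1+s)(1-c)\big)\,e'\le0.$$

The series in (4) shows that $1+s<1/(1-c)$ for $s>0$. Hence $e'<0$ wherever $e>0$. As $e$ is continuous and $e(0)\le0$, we have $e\le0$ everywhere. We conclude that

$$\int\rho\,d\nu_s=T\big(1-y(s)\big)\ge T\,\mathcal E(s).\qquad∎$$
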